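# Near-Optimal Concurrent Planning at Any Time Scale: An Approximation Scheme for TGP-Style Actions in Stochastic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal planners for concurrent, durative, probabilistic actions record how long each action has been running. Their state spaces grow with the numerical size of the durations and become infinite when durations are continuous. We show that near-optimal planning can avoid this growth and that exact planning cannot.

We minimize expected make-span for non-interruptible TGP-style actions with independent executions. Let $c$ be the maximum concurrency and $N$ the number of reachable pairs of a world state and a set of running actions. For any duration laws with finite means, we construct an MDP with at most $Nk^c$ states whose solution yields a $(1+\varepsilon)$-optimal policy. Here $k=O(\varepsilon^{-2}\log(2c/\varepsilon)\log(2c\rho))$, where $\rho$ measures the tail of each law relative to its own mean. The bound depends neither on the horizon nor on the ratios between the durations of different actions. For fixed $c$ and explicitly given laws, the running time is polynomial in the input length, $N$ and $1/\varepsilon$.

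Exact planning is EXPTIME-hard even for $c=2$, deterministic durations written in binary, and $N$ linear in the input. Under the Exponential Time Hypothesis, the degree of our polynomial must grow linearly with $c$.

## 1. Introduction

Mausam and Weld (2008) showed how to plan with actions that run concurrently, take uncertain time and have uncertain effects. They cast the problem as a Markov decision process (MDP) over *interwoven* states, which record the world state, the running actions and the age of each. With integer durations, an action that can last $\Delta$ units multiplies the state space by up to $\Delta$.

Consider a rover that tries to seat a drill while it transmits data. An attempt takes a second and rarely succeeds, and the transmission takes hours. A common time grid must be fine enough for the attempt, so the transmission gets thousands of ages. Nor can the short action be treated as instantaneous, since its repetitions may account for most of the make-span. Once durations are written in binary, two actions suffice to make the state space exponential.

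Mausam and Weld regard the removal of this dependence as essential for scaling up (their Section 8.6). They also leave open the treatment of continuous durations, and expect optimal planning with continuous multi-modal laws to be largely intractable (Section 8.3). Among their results, the only quality guarantee available at a cost independent of the durations is the factor $c$ obtained by running one action at a time.

We address both problems for their action model, in which actions are TGP-style and cannot be interrupted.

1. **An approximation scheme (Theorem 5).** The age of each action can be replaced by a small randomized counter at a loss of a factor $1+\varepsilon$. Durations may be continuous, multi-modal, heavy-tailed and correlated with their outcomes, provided their means are finite. The comparison is with all policies, including those that start actions at arbitrary real times. For fixed concurrency and explicitly given laws, the scheme is polynomial in the input length, $1/\varepsilon$ and the size of the problem *without* durations.
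2. **Lower bounds (Theorems 9 and 10).** Exact planning provably takes super-polynomial time with just two concurrent actions. Under the Exponential Time Hypothesis, the exponent of the scheme is optimal up to a constant factor.
3. **The cost of using means (Theorem 11).** The worst example that Mausam and Weld give for their expected-duration planner loses a factor $3/2$. We show that it can lose $\Omega(\sqrt c\log c)$ under their assumptions on durations. We prove a matching upper bound for a variant that does not replan.

The main difficulty is that a policy may execute exponentially many actions, so small timing errors can reorder its events and change all its later decisions. We therefore never compare the behavior of one policy under two timings. Instead, the agent *replays* in one timing an exact sample of the policy's run in the other, waiting whenever it needs information. The delay is then bounded along a single critical path.

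Section 2 defines the model and Section 3 develops replay. Section 4 presents the scheme, Section 5 the lower bounds, and Section 6 the analysis of planning with means. Sections 7 to 9 discuss related work, open questions and conclusions.

## 2. Background

### 2.1 The Model

A problem has a finite set $\mathcal S$ of world states, a start state $s_0$, goal states $\mathcal G$ and a finite set $\mathcal A$ of actions. The actions applicable in $s$ form the set $Ap(s)$. Each action has finitely many outcomes, and an outcome $o$ changes the world by a map $f_o:\mathcal S\to\mathcal S$. A family $\mathcal F\subseteq 2^{\mathcal A}$, closed under subsets, lists the sets of actions that may run together.

**Assumption 1 (TGP-style actions)** *If $a\ne b$ and $\{a,b\}\in\mathcal F$, then every outcome of $a$ commutes with every outcome of $b$, and no outcome of $a$ makes $b$ inapplicable.*

This holds when $\mathcal F$ consists of the pairwise non-mutex sets of Smith and Weld (1999) and Mausam and Weld (2008). Our formulation also permits resource capacities.

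**Assumption 2** *Each execution of $a$ draws a duration $D_a>0$ and an outcome from a fixed joint law, independently of all other executions. The mean $\mu_a=\mathbb E D_a$ is finite.*

An action whose law depends on state features can be split into mutually exclusive copies.

**Assumption 3** *An action cannot be interrupted and cannot overlap itself. A goal counts only when no action is running.*

A *configuration* is a pair $(s,R)$ of a world state and a set of running actions. Action $a$ may start if $a\in Ap(s)\setminus R$ and $R\cup\{a\}\in\mathcal F$. When $a$ terminates with outcome $o$, the configuration becomes $(f_o(s),R\setminus\{a\})$. Execution begins in $(s_0,\emptyset)$ and ends in any $(s,\emptyset)$ with $s\in\mathcal G$.

### 2.2 Policies

Starts and terminations are *events*. After each event, a policy may use the whole timed history and private randomness to name an action and a delay in $[0,\infty]$. The action starts after that delay unless another event comes first. At equal times, observations are processed before starts, in a fixed order.

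The make-span is the time at which execution ends. It is infinite if execution does not end after finitely many events. We write $J(\pi)$ for the expected make-span of $\pi$, and $J^*=\inf_\pi J(\pi)$.

### 2.3 The Size of a Problem

Let $N$ be the number of configurations reachable by starts and terminations in any order, ignoring time. Let $c\ge1$ be the largest $|R|$ among them. Thus $N$ is at most the number of pairs of a state and an applicable action combination, possibly empty, in the problem without durations. Since any subset of the running actions can terminate,

$$2^c\le N\le|\mathcal S|\,(|\mathcal A|+1)^c. \tag{1}$$

For statements about running time, the problem is given by tables or in probabilistic STRIPS, and $\ell$ is the input length. A law is *explicit* if, for each outcome, it is a finite mixture of point masses and polynomial densities on bounded intervals, with all points, weights and coefficients listed as binary rationals.

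## 3. Replaying a Policy under a Different Timing

We will compare problems that differ only in how their actions unfold in time.

**Definition 1** *A* timing model *gives each action a law for a finite sequence of* reports *at increasing positive ages. The last report announces termination and the outcome, and its age has finite mean. Earlier reports announce that the action is still running. Executions are independent, and a policy observes reports as events.*

In the *true model* of Section 2, each execution makes one report, at age $D_a$.

A policy can act on the news that an action has *not* terminated. To move a policy between models, we must therefore control when information becomes available as well as how long actions take.

**Definition 2** *Model $\mathcal P$* emulates *model $\mathcal Q$ with* stretch *$\alpha>0$ and* lag *$\beta$ if the following holds for each action. A* physical *execution, drawn from $\mathcal P$, and an independent random seed determine a* virtual *execution with the law of $\mathcal Q$ and the same outcome. They also determine a number $L\ge0$ and a nondecreasing function $r:[0,\infty)\to[0,\infty)$ such that, for every $u\ge 0$:*

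* *(a) $r(u)$ is a stopping time for an observer who knows the seed and watches the physical execution. At physical age $r(u)$, this observer knows the virtual execution up to and including age $u$.*
* *(b) If the virtual execution has terminated by age $u$, the physical one has terminated by age $r(u)$.*
* *(c) $r(u)\le\alpha u+L$, and $\mathbb E L$ is at most $\beta$ times the mean virtual duration.*

**Example:** Let an action take exactly 11 units in $\mathcal P$ and 10 in $\mathcal Q$. Put $r(u)=0$ for $u<10$ and $r(u)=11$ otherwise. This gives stretch $1.1$ and lag $0$, or alternatively stretch $1$ and lag $0.1$. The next theorem shows that the first choice is better, because only the lag is multiplied by the concurrency. □

**Theorem 1 (Replay)** *Suppose $\mathcal P$ emulates $\mathcal Q$ with stretch $\alpha$ and lag $\beta$. For every policy $\pi'$ in $\mathcal Q$ with finite expected make-span there is a policy $\pi$ in $\mathcal P$ with*

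$$J_{\mathcal P}(\pi)\le(\alpha+c\beta)\,J_{\mathcal Q}(\pi').$$

*The policy $\pi$ starts actions only at time $0$ or when some execution reaches a positive age of the form $r(u)$.*

**Proof:** For each action $a$ and each $i\ge1$, draw independently a physical execution and a seed, to be used if $a$ is started an $i$-th time. The resulting virtual executions and the randomness of $\pi'$ define a *virtual run*, which has exactly the law of $\pi'$ in $\mathcal Q$. Let its events occur at virtual times $t_1\le t_2\le\cdots$, and let $T'$ be its make-span. Almost surely it has finitely many events.

*The policy.* The agent processes the virtual events in order. When it processes a start, it starts the same action physically. For an execution $x$, let $n(x)$ be the index of its start event. Put $t_0=\tau_0=0$. Event $n$ is processed at physical time

$$\tau_n=\max\Big\{\tau_{n-1},\ \max_x\big[\tau_{n(x)}+r_x(t_n-t_{n(x)})\big]\Big\}, \tag{2}$$

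where $x$ ranges over the executions that are virtually running just before event $n$.

This rule does not look ahead. By (a), at time $\tau_n$ the agent knows every virtually running execution through virtual time $t_n$. It also knows the next start proposed by $\pi'$. It can therefore identify event $n$ and verify that no other event precedes it. Induction on (2) gives the claim about start times.

*Legality.* We maintain two invariants. First, every physically running action is virtually running. Second, the physical world state results from the virtual one by applying the outcomes of the actions that have terminated physically but not virtually.

Starts and physical terminations preserve both invariants. A virtual termination preserves the first by (b). It preserves the second because the outcomes of virtually running actions commute.

Now suppose $\pi'$ starts $b$ in the virtual configuration $(s,R)$. Then $b\in Ap(s)\setminus R$ and $R\cup\{b\}\in\mathcal F$. By Assumption 1, $b$ is applicable in the physical state. The physical running set is a subset of $R$, so the start is legal. When the last virtual event has been processed, the two configurations coincide. The physical run has therefore reached a goal by then.

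*The critical path.* We claim that

$$\tau_n\le\alpha t_n+\sum_{x:\,n(x)<n}L_x. \tag{3}$$

If $\tau_n=\tau_{n-1}$, this follows by induction. Otherwise some $x$ attains the maximum in (2). With $m=n(x)<n$, property (c) gives

$$\tau_n\le\tau_m+\alpha(t_n-t_m)+L_x.$$

The inductive bound on $\tau_m$ involves only executions started before $x$, so $L_x$ is not counted twice. This proves (3).

*Expectations.* Whether the virtual run starts the $i$-th execution of $a$ is independent of that execution and its seed. Let $D'_x$ denote the virtual duration of $x$. Summing over all pairs $(a,i)$ and using (c),

$$\mathbb E\sum_{x\text{ started}}L_x\ \le\ \beta\,\mathbb E\sum_{x\text{ started}}D'_x\ \le\ \beta c\,\mathbb E T'.$$

The last step holds because at most $c$ actions run at once and all of them terminate by $T'$. Applying (3) to the last event finishes the proof. □

The bound does not involve the number of executions, and it never compares the duration of one action with that of another.

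## 4. The Approximation Scheme

Fix $0<\varepsilon\le1$ and put $\eta=\varepsilon/20$.

**Definition 3** *An integer $\rho\ge1$ is a* tail bound *if $\mathbb E(D_a-\rho\mu_a)^+\le\eta\mu_a/c$ for every action $a$.*

A tail bound always exists, and rescaling the duration of any action leaves it unchanged. Up to rounding upward, the following values suffice.

| Duration laws | Tail bound |
|---|---|
| Deterministic | $1$ |
| $D_a\le\Delta_a$ | $\max_a\Delta_a/\mu_a$ |
| $\mathbb E D_a^2\le\kappa\mu_a^2$ | $5c\kappa/\varepsilon$ |
| Monotonic continuation | $\ln(20c/\varepsilon)$ |

The third row follows from $(D-t)^+\le D^2/(4t)$. In the last row, *monotonic continuation* is Mausam and Weld's condition that the expected remaining time does not increase with age. We use only its consequence

$$\mathbb E(D-t)^+\le\mu\Pr(D>t)\qquad\text{for all }t\ge0. \tag{4}$$

The left side of (4) equals $\mu$ at $t=0$ and has derivative $-\Pr(D>t)$ almost everywhere. Hence

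$$\mathbb E(D-t)^+\le\mu e^{-t/\mu}. \tag{5}$$

### 4.1 The Phase Model

Each action gets its own geometric sequence of *checkpoints*. We fix an action and drop the subscript $a$. Define

$$\delta=\frac{\eta^2}{4\lceil\log_2(8c/\eta^2)\rceil},\qquad b=\frac\mu c,\qquad g_j=b\big((1+\delta)^j-1\big),\qquad k=\left\lceil\frac{\ln(1+c\rho)}{\ln(1+\delta)}\right\rceil .$$

Then $\delta\le\eta/8$, $g_0=0$ and $g_k\ge\rho\mu$. The gap between consecutive checkpoints is

$$h_j=g_j-g_{j-1}=\delta(b+g_{j-1}).$$

For a duration $D$, let $K$ be the least $j\le k$ with $D\le g_j$, or $k$ if there is none. Then

$$g_{K-1}<D\le g_K+(D-g_k)^+. \tag{6}$$

**Definition 4** *In the* phase model*, an execution draws $(K,o)$ from the law induced by the true duration and outcome. Independently, it draws independent exponential variables $X_1,\dots,X_k$ with means $h_1,\dots,h_k$. Put $U_j=X_1+\dots+X_j$ and $U_0=0$. The execution reports at ages $U_1,\dots,U_K$ and terminates at $U_K$ with outcome $o$. Between $U_{j-1}$ and $U_j$ it is in* phase *$j$.*

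The next lemma shows that the reports stay close to the checkpoints.

**Lemma 2** *There is a random variable $Y\ge0$, determined by $K$ and the $X_j$, such that $\mathbb E Y\le2\eta\mu/c$ and*

$$|U_j-g_j|\le\eta g_j+Y\qquad\text{for all }0\le j\le K.$$

**Proof:** Put $w_j=b+g_j=b(1+\delta)^j$, and define

$$Z=\sum_{j=1}^K\big(|U_j-g_j|-\eta w_j\big)^+,\qquad Y=\eta b+Z.$$

The displayed inequality holds by construction. It remains to show that $\mathbb E Z\le\eta\mu/c$.

If $X$ is exponential with mean $1$ and $|s|\le1/2$, then $\mathbb E e^{s(X-1)}=e^{-s}/(1-s)\le e^{s^2}$. Fix $j$ and put $\lambda=\eta/(2\delta w_j)$. For $i\le j$ we have $\lambda h_i\le1/2$. Also $\sum_{i\le j}h_i^2\le h_jg_j\le\delta w_j^2$. For either sign, therefore,

$$\mathbb E\exp\big(\lambda[\pm(U_j-g_j)-\eta w_j]\big)\le\exp(\lambda^2\delta w_j^2-\lambda\eta w_j)=e^{-\eta^2/(4\delta)}\le\frac{\eta^2}{8c}.$$

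Since $y^+\le e^{\lambda y}/(2\lambda)$, adding the two signs gives

$$\mathbb E\big(|U_j-g_j|-\eta w_j\big)^+\le\frac1\lambda\cdot\frac{\eta^2}{8c}=\frac{\eta}{4c}\,\delta w_j .$$

By (6),

$$\sum_{j=1}^K\delta w_j\le(1+\delta)^2w_{K-1}\le2(b+D),$$

which has expectation at most $4\mu$. As $K$ is independent of the $X_j$, we obtain $\mathbb E Z\le\eta\mu/c$. □

### 4.2 The Two Emulations

**Lemma 3** *The phase model emulates the true model with stretch $1+2\eta$ and lag $3\eta/c$. Every $r(u)$ is $0$ or the age of a physical report.*

**Proof:** When the physical execution terminates, revealing $(K,o)$, use the seed to draw $D$ from its conditional law given $(K,o)$. The virtual execution terminates at age $D$ with outcome $o$, so it has the true law.

Given $u$, let $i$ be the least index such that $g_i\ge u$ or $i=K$. Put $r(u)=U_i$, which is a stopping time. If $i<K$, the observer knows from (6) that $D>g_i\ge u$, so the virtual execution is still running at age $u$. If $i=K$, the physical execution has terminated and $D$ is known. This gives (a) and (b).

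If $i=0$ then $r(u)=0$. Otherwise $g_{i-1}<u$, so $g_i\le(1+\delta)u+\delta b$. By Lemma 2,

$$r(u)\le(1+\eta)\big((1+\delta)u+\delta b\big)+Y\le(1+2\eta)u+\eta b+Y.$$

Take $L=\eta b+Y$. Then $\mathbb E L\le3\eta\mu/c$. □

**Lemma 4** *The true model emulates the phase model with stretch $1+2\eta$ and lag $10\eta/c$. Every $r(u)$ lies in $\{g_0,\dots,g_{k-1},D\}$.*

**Proof:** The seed consists of $X_1,\dots,X_k$. The physical execution supplies $D$ and $o$, and hence $K$. The virtual execution is then the one in Definition 4.

Given $u$, let $j\le k$ be the largest index with $U_j\le u$. The seed determines $j$. If $j<k$, put $r(u)=\min(D,g_j)$. By that age the observer knows whether $K\le j$, and if so it has seen the physical termination and knows $(K,o)$. If $j=k$, put $r(u)=D$. This gives (a) and (b).

Let $i=\min(j,K)$. In both cases $r(u)\le g_i+(D-g_k)^+$, by (6). Lemma 2 gives $(1-\eta)g_i\le U_i+Y\le u+Y$. Hence

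$$r(u)\le(1+2\eta)u+L,\qquad L=2Y+(D-g_k)^+.$$

Since $g_k\ge\rho\mu$, we have $\mathbb E L\le5\eta\mu/c$. By (6), the mean virtual duration is $\mathbb E U_K=\mathbb E g_K\ge\mu-\eta\mu/c\ge\mu/2$. This gives the stated lag. □

### 4.3 Formulation as an MDP

Phases are memoryless, so the phase model gives a finite MDP $\widehat{\mathcal M}$.

**State Space:** A state is a reachable configuration $(s,R)$ together with a phase $j_a\in\{1,\dots,k\}$ for each $a\in R$. Only phases with $\Pr(K_a\ge j_a)>0$ are used. There are at most $Nk^c$ states. The start and goal states are those of Section 2.

**Moves:** The move *start*$(a)$ is available whenever $a$ may start. It costs nothing and adds $a$ in phase $1$. The move *wait* is available when $R\ne\emptyset$. It costs $1/\Lambda$, where $\lambda_a=1/h_{a,j_a}$ and $\Lambda=\sum_{a\in R}\lambda_a$.

**Transition Function:** A *wait* selects $a\in R$ with probability $\lambda_a/\Lambda$. The selected action terminates with outcome $o$ with probability $\Pr(K_a=j_a,\ o\mid K_a\ge j_a)$. Otherwise its phase increases by one.

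Consider a policy in the phase model that starts actions only at time $0$ and at reports. The time to the next report is exponential with mean $1/\Lambda$, and it is independent of which action reports and what it reports. These waiting times therefore serve the policy only as private randomness. So the policy is a randomized, history-dependent policy for $\widehat{\mathcal M}$, and its expected make-span equals its expected cost. Conversely, every policy for $\widehat{\mathcal M}$ can be run in the phase model in this way.

To solve $\widehat{\mathcal M}$, first delete the states from which no policy reaches a goal almost surely, along with the moves that can enter them. This is a standard polynomial-time graph computation. Any $c+1$ consecutive moves include a *wait*, so a run that never ends has infinite cost. What remains is a stochastic shortest path problem. It has a stationary policy $\hat\pi$ that is optimal among all policies and can be found by linear programming (Bertsekas & Tsitsiklis, 1991; Puterman, 1994). Let $\hat J$ be its cost, with $\hat J=\infty$ if the start state was deleted.

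Algorithm 1 executes $\hat\pi$ in the true model. It is the replay of Theorem 1 with the emulation of Lemma 4. In that emulation $r_x$ changes only at the reports of $x$, so the agent waits only for the reporting action. Virtual times then matter only through their order, which line 5 samples directly.

**Algorithm 1** Executing $\hat\pi$ in the true model

```
1: z ← start state of the MDP
2: while z is not a goal do
3:    if the policy chooses start(a) in z then start a and add it to z in phase 1
4:    else
5:       pick an action a of z with probability λ_a/Λ; let j be its phase
6:       if j < k then wait until a has terminated or reached age g_j
7:       else wait until a has terminated
8:       if j = k or the duration of a was at most g_j then
9:          remove a from z and apply its observed outcome to z
10:      else advance a to phase j+1 in z
```

### 4.4 The Guarantee

**Theorem 5** *Let a problem satisfy Assumptions 1–3, let $0<\varepsilon\le1$, and let $\rho$ be a tail bound. Then $\widehat{\mathcal M}$ has at most $Nk^c$ states, where*

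$$k=O\big(\varepsilon^{-2}\log(2c/\varepsilon)\log(2c\rho)\big).$$

*Its value $\hat J$ is finite exactly when $J^*$ is. In that case $\hat J$ is within a factor $1+\varepsilon$ of $J^*$, and the policy $\pi$ of Algorithm 1 satisfies*

$$J(\pi)\le(1+\varepsilon)J^*.$$

*This policy starts actions only at time $0$, at terminations and at checkpoints. For explicit laws and integer $1/\varepsilon$, it can be computed in time polynomial in $\ell$ and $Nk^c$.*

**Proof:** The bound on $k$ follows from its definition.

Let $\pi'$ be any policy in the true model with finite expected make-span. Theorem 1 and Lemma 3 give a policy in the phase model with expected make-span at most $(1+5\eta)J(\pi')$. That policy starts actions only at time $0$ and at reports, so it is a policy for $\widehat{\mathcal M}$. Hence

$$\hat J\le(1+5\eta)J^*.$$

If $\hat J$ is finite, Theorem 1 and Lemma 4 applied to $\hat\pi$ give

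$$J^*\le J(\pi)\le(1+12\eta)\hat J,$$

as well as the claim about start times. Since $\eta\le1/20$, we have $(1+5\eta)(1+12\eta)\le1+20\eta=1+\varepsilon$.

For explicit laws, the means, checkpoints, costs and transition probabilities are rationals computable in time polynomial in $\ell$ and $k$. The configurations are found by graph search, and $\widehat{\mathcal M}$ is solved as in Section 4.3. □

Mausam and Weld (2008, Section 8.3) observe that, with continuous multi-modal laws, the optimal decision epochs depend on values that are unknown before planning. Theorem 5 shows that near-optimal epochs can be fixed in advance. Given $c$, $\varepsilon$ and $\rho$, the checkpoints of an action depend only on its mean.

**Corollary 6** *For explicit laws, a $(1+\varepsilon)$-optimal policy can be computed in time $(\ell N/\varepsilon)^{O(c)}$. For fixed $c$, this is polynomial in $\ell$, $|\mathcal S|$ and $1/\varepsilon$.*

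**Proof:** Take $\rho=\lceil\max_a\Delta_a/\mu_a\rceil$, where $\Delta_a$ is the largest possible duration of $a$. Then $\log\rho$ is polynomial in $\ell$. Apply Theorem 5 and (1). □

**Corollary 7** *Suppose the laws are explicit, and each has monotonic continuation or a coefficient of variation bounded by a fixed constant. Then, for unrestricted $c$, a $(1+\varepsilon)$-optimal policy can be computed in time*

$$\ell^{O(1)}\,N^{O(\log(2/\varepsilon)+\log\log4c)}.$$

**Proof:** Here $\rho=O(c/\varepsilon)$, so $k=O(\varepsilon^{-2}\log^2(2c/\varepsilon))$. By (1), $k^c\le N^{\log_2k}$. □

The result also applies to a classical scheduling problem.

**Corollary 8** *Consider non-preemptive stochastic project scheduling with renewable resource constraints, independent explicit durations, and a precedence order of fixed width. Minimizing expected make-span over all non-anticipative policies has a fully polynomial approximation scheme.*

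**Proof:** Let the world state be the set of finished jobs. A job is applicable if it is unfinished and its predecessors are finished. Let $\mathcal F$ contain the resource-feasible sets. Assumptions 1–3 hold. With $n$ jobs and width $w$, we have $c\le w$. Dilworth's theorem partitions the jobs into $w$ chains, so $N\le(2n+1)^w$. Apply Corollary 6. □

## 5. Limits on Improvement

Both reductions in this section use deterministic integer durations written in binary, and two kinds of action. *Control* actions read and write a common variable and so run one at a time. A *timer* reads and writes only its own status variable. Two actions are mutex when they mention a common variable, so Assumption 1 holds.

### 5.1 Exact Planning

For $c=1$, durations can be replaced by their means and the problem solved in time polynomial in $\ell$ and $N$. This fails as soon as two actions can overlap.

A *countdown game* has a finite set $V$ of nodes, edges labelled by positive integers, a start node and a budget $C\ge1$. Numbers are written in binary. In each round, Player 1 chooses a label $d$ that occurs on an edge leaving the current node and does not exceed the remaining budget. Player 2 chooses such an edge with label $d$, and the budget falls by $d$. Player 1 wins if the budget reaches zero, and loses if it is positive and she cannot move. Deciding the winner is EXPTIME-complete (Jurdziński, Sproston, & Laroussinie, 2008).

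A make-span objective does not normally reward an agent for using up a budget. Our reduction makes each move refund part of its duration in expectation, so that stopping early and overshooting are both penalized.

**Theorem 9** *Deciding whether $J^*$ is at most a given rational is EXPTIME-hard, even when $c=2$, the durations are deterministic binary integers, and $N=O(\ell)$.*

**Proof:** Take a countdown game and delete the edges with labels above $C$. The control variable ranges over $V\cup\{\mathsf A,\mathsf B,\mathsf{goal}\}$ and begins at the start node. The actions are as follows.

* One timer of duration $C$ is available from the beginning and can be executed once.
* For each node $v$ and label $d$ leaving it, a *move* of duration $d$ is applicable at $v$. It leads to each of $\mathsf A$ and $\mathsf B$ with probability $d/(4C)$. Otherwise it leads to a uniformly random $d$-successor of $v$.
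* At $\mathsf A$, an action of duration $C$ reaches the goal.
* At $\mathsf B$, an action of duration $C$ reaches the goal. It requires that the timer has finished.
* At each node, a *quit* action of duration $2C$ reaches the goal. It also requires that the timer has finished.

At most two actions run at once, and $N=O(\ell)$.

Fix a policy with finite expected make-span, and let $W$ be the total duration of its moves. Let $A$, $B$ and $Q$ be the events that it reaches $\mathsf A$, reaches $\mathsf B$, and quits. Its make-span is at least

$$T_0=\mathbf 1_A(W+C)+\mathbf 1_B\big(\max(W,C)+C\big)+\mathbf 1_Q\big(\max(W,C)+2C\big).$$

Summing conditional probabilities over the moves gives $\Pr(A\cup B)=\mathbb EW/(2C)$. Given $A\cup B$ and $W$, the events $A$ and $B$ are equally likely. The conditional mean of $T_0$ is then

$$\tfrac12(W+C)+C+\tfrac12(W-C)^+.$$

On $Q$ we have $T_0=\tfrac12(W+C)+2C+\tfrac12|W-C|$. On taking expectations, the term $\tfrac12\mathbb EW$ cancels against $-C\Pr(A\cup B)$, leaving

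$$\mathbb E T_0=\tfrac52C+\tfrac12\,\mathbb E\big[(W-C)^++\mathbf 1_Q\,(C-W)^+\big]. \tag{7}$$

Suppose Player 1 wins. Start the timer at time $0$, follow her strategy without idling, and quit when $W=C$. At $\mathsf A$ or $\mathsf B$, start the final action as early as possible. The make-span equals $T_0$ and the last term of (7) vanishes. So $J^*=5C/2$.

Suppose Player 2 wins, and fix a winning strategy for him. Each move within the budget produces his reply with probability at least $1/(2|V|)$. As long as this happens, the budget never reaches zero. After fewer than $C$ such moves, the policy must quit with $W\le C-1$ or make a move that gives $W\ge C+1$. By (7),

$$J^*\ge\tfrac52C+\tfrac12(2|V|)^{-C}.$$

Thus $J^*\le5C/2$ exactly when Player 1 wins. □

Since $\mathrm P\ne\mathrm{EXPTIME}$, no procedure polynomial in $\ell$ and $N$ can aggregate the interwoven states into an explicit MDP with exactly the same value. This conclusion needs no complexity assumption.

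### 5.2 The Dependence on Concurrency

The Exponential Time Hypothesis (ETH) asserts that, for some $s>0$, 3-SAT on $m$ variables cannot be decided in time $O(2^{sm})$ (Impagliazzo & Paturi, 2001).

**Theorem 10** *Assume ETH, and consider estimating $J^*$ within a factor $1+\varepsilon$ when durations are deterministic.*

1. *There is a $\gamma>0$ such that, for every fixed $c\ge3$, no algorithm does this in time $O((\ell N/\varepsilon)^{\gamma c})$ on problems of concurrency at most $c$.*
2. *For unrestricted concurrency, no algorithm does this in time $(\ell N)^{g(\varepsilon)}$ with $g(\varepsilon)=o(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

**Proof:** We store a truth assignment in the start times of timers, where it does not contribute to $N$.

Take a 3-CNF formula with $m$ variables and $q=O(m^3)$ clauses. Split the variables into $p$ blocks of size $\lceil m/p\rceil$, padding if necessary. Identify the assignments to a block with $\{0,\dots,n-1\}$, where $n=2^{\lceil m/p\rceil}$. Put $H=p(2n+2)$ and

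$$e(i,+,u)=(i-1)(2n+2)+u+1,\qquad e(i,-,u)=(i-1)(2n+2)+2n+1-u.$$

These numbers lie in $[1,H-1]$. Block $i$ has two timers, $(i,+)$ and $(i,-)$, of duration $H+2$. Each can be executed once, after it has been enabled. The control actions proceed as follows.

1. For $i=1,\dots,p$, the agent chooses an assignment $u_i$ and runs three actions of durations $u_i+1$, $2(n-u_i)$ and $u_i+1$. The first enables $(i,+)$, the second enables $(i,-)$, and the third erases $u_i$ from the control variable.
2. An action of duration $1$ draws a uniformly random clause.
3. The agent names a block $i$ and an assignment $u$ to it that makes some literal of the clause true. This action has duration $1$ and draws a uniformly random sign $\sigma$.
4. An action of duration $e(i,\sigma,u)$ runs.
5. An action of duration $H-e(i,\sigma,u)$ reaches the goal. It requires that timer $(i,\sigma)$ has finished.

On every path the control actions take total time $M=2H+2$. Timer $(i,\sigma)$ is enabled no earlier than $e(i,\sigma,u_i)$. The make-span is therefore at least

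$$\max\big\{M,\ M+e(i,\sigma,u_i)-e(i,\sigma,u)\big\}. \tag{8}$$

Suppose the formula is satisfiable. Choose the $u_i$ from a satisfying assignment, name $u=u_i$ for a suitable block in step 3, and start every action as early as possible. Timer $(i,\sigma)$ finishes exactly when step 4 does, and all timers finish before $M$. So $J^*=M$.

Suppose the formula is unsatisfiable. With probability at least $1/q$, the clause drawn is false under $(u_1,\dots,u_p)$, which forces $u\ne u_i$. For one of the two signs, (8) is then at least $M+1$. So $J^*\ge M+1/(2q)$.

An estimate with $\varepsilon=1/(8qM)$ distinguishes the two cases.

There are $O(pnq)$ control states and control actions. Each timer is disabled, enabled, running or finished. Hence $N=O(16^p\,pnq)$, the concurrency is at most $2p+1$, and $\ell$ and $1/\varepsilon$ are polynomial in $pnq$.

For the first claim, take $p=\lfloor(c-1)/2\rfloor\ge c/4$. Then $\ell N/\varepsilon=O_c((nm)^d)$ for an absolute constant $d$. The supposed algorithm would decide 3-SAT in time $2^{4d\gamma m}m^{O_c(1)}$, contradicting ETH if $4d\gamma<s$.

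For the second claim, take $p=\lceil\sqrt m\,\rceil$. Then $\ell N=2^{O(\sqrt m)}$ and $\log(1/\varepsilon)=\Theta(\sqrt m)$, so the running time would be $2^{o(m)}$. □

Thus the exponent $O(c)$ in Corollary 6 and the term $\log(2/\varepsilon)$ in Corollary 7 are optimal up to constant factors.

## 6. Planning with Expected Durations

A cheaper approach is to solve the *mean model*, in which every action $a$ takes exactly $\mu_a$. The planner $\Delta\mathrm{DUR}_{\exp}$ of Mausam and Weld does this and replans when execution deviates. Theorem 1 suggests an alternative, which is to replay the mean-model policy.

**Theorem 11** *Suppose durations are independent of outcomes and have monotonic continuation.*

1. *Replaying a policy that is optimal for the mean model gives expected make-span at most $(2+\ln c)\sqrt{2c}\;J^*$.*
2. *There are such problems, with integer durations, on which every policy whose first action is optimal for the mean model has expected make-span $\Omega(\sqrt c\log c)\,J^*$. This covers both replay and $\Delta\mathrm{DUR}_{\exp}$ with an exact solver.*

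**Proof:** The true model emulates the mean model with $r(u)=0$ for $u<\mu$ and $r(u)=D$ otherwise. Take $\alpha=1+\ln c$ and $L=(D-\alpha\mu)^+$. By (5), $\mathbb EL\le\mu/c$. So replay loses a factor at most $2+\ln c$.

Conversely, the mean model emulates the true model. Draw $D$ as the seed, which is valid because it is independent of the outcome. Put $r(u)=0$ for $u<D$ and $r(u)=\mu$ otherwise, and let $L=(\mu-\alpha D)^+$. Inequality (4) and $\mathbb E(D-t)^+\ge\mu-t$ give $\Pr(D\le t)\le t/\mu$. Hence

$$\mathbb EL=\int_0^\mu\Pr(\alpha D<y)\,dy\le\frac{\mu}{2\alpha}.$$

With $\alpha=\sqrt{c/2}$, Theorem 1 shows that the mean-model optimum is at most $\sqrt{2c}\,J^*$. Multiplying the two factors proves the first claim.

For the second claim, take $c\ge4$ workers. Jobs on the same worker are mutex. Every job has a geometric duration with mean $c$. An initial action of duration $1$ commits irrevocably to one of two routes. On both routes, each stage has one job per worker.

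* The first route has $c$ stages. A stage is completed, and the next one opened, when *all* its jobs have finished.
* The second route has $c+1$ stages. A stage is completed, and the next one opened, when *any* of its jobs has finished.

Jobs only set flags to true and require flags to be true, so Assumption 1 holds. In the mean model the first route takes $1+c^2$ and the second at least $1+c(c+1)$. The first route is therefore chosen.

The maximum of $c$ job durations has mean $\Theta(c\log c)$. The first route thus takes expected time $\Omega(c^2\log c)$ under every policy.

On the second route, put $v=\lfloor\sqrt c\rfloor$. At each stage, wait until $v$ workers are idle and start that stage's job on each of them. The minimum of $j$ job durations has mean at most $1+c/j$, and the durations are memoryless. Freeing the workers needs at most $v$ terminations, each awaited while at least $c/2$ jobs run, so it takes expected time at most $3v$. The stage itself takes expected time at most $1+c/v$. At the end, the unfinished jobs need expected time $O(c\log c)$. Hence $J^*=O(c^{3/2})$, and the ratio is $\Omega(\sqrt c\log c)$. □

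## 7. Related Work

### 7.1 Concurrent Probabilistic Temporal Planning

The model and the questions come from Mausam and Weld (2008). Their pruned and hybridized planners give quality guarantees but search the interwoven space. Prottle (Little, Aberdeen, & Thiébaux, 2005) handles richer actions over a finite horizon, and FPG (Aberdeen & Buffet, 2007) optimizes a parameterized policy by gradient ascent. We know of no earlier approximation scheme for this model that is polynomial in the bit length of the durations, even for two concurrent actions.

### 7.2 Phase-Type Approximation

Replacing a duration by exponential phases goes back to Erlang. Younes and Simmons (2004) use it for generalized semi-Markov decision processes, and Creemers (2015) for project scheduling. Both fit moments and solve the resulting Markov model, without a worst-case guarantee for the original problem. Whitt (1980) proves qualitative continuity results for uncontrolled processes. Brázdil, Krčál, Křetínský and Řehák (2011) show that general systems with two fixed delays can behave unstably.

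Our contribution is a relative error bound for the controlled problem that is uniform in the horizon and the time scales, together with a policy that attains it in the true model. Several ingredients have familiar sources. The geometric phases resemble Morris's (1978) approximate counter. Replay waits for information in the manner of conservative distributed simulation (Chandy & Misra, 1979). Its analysis combines a critical-path argument in the style of Graham (1966) with Wald's identity.

### 7.3 Stochastic Scheduling

Our policies are the non-anticipative policies of Möhring, Radermacher and Weiss (1984). Malewicz (2005) gives an exact polynomial algorithm for task graphs of bounded width with a bounded number of workers, in a memoryless model. Corollary 8 permits general explicit laws at a loss of $1+\varepsilon$. The recent schemes of Antoniadis, Hoeksma, Schewior and Uetz (2025) and Hwang (2026) concern the total completion time of Bernoulli jobs.

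### 7.4 Complexity of Planning

Rintanen (2007) and Gigante, Micheli, Montanari and Scala (2020) classify deterministic temporal planning, and Littman (1997) shows that propositional probabilistic planning is EXPTIME-complete. Those results concern exponentially large sets of world states. In Theorem 9 the world is small, and the hardness comes from the age of one timer. Countdown games were introduced for probabilistic timed automata, whose guards can test a clock for equality. TGP-style actions have no such tests, and identity (7) takes their place. Splitting variables into blocks, as in Theorem 10, is a standard device in ETH lower bounds.

## 8. Future Work

**Unbounded concurrency.** The exponent in Corollary 7 contains a term $\log\log4c$, which is $O(\log\log\log N)$ for large $N$. We do not know whether it can be removed. Doing so would give polynomial time for each fixed $\varepsilon$ at every level of concurrency.

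**Richer actions.** Replay relies on the fact that waiting never makes a plan illegal. This fails under deadlines and under the required concurrency of PDDL2.1. Interruptible actions also need a new argument, since the lag of an execution is charged to its full mean duration.

**Practice.** Our constants are large, and we report no experiments. Because $\widehat{\mathcal M}$ is an ordinary stochastic shortest path problem, heuristic search applies to it directly. It remains to be seen how few phases suffice on benchmark domains.

## 9. Conclusions

We studied expected make-span for concurrent, non-interruptible TGP-style actions and obtained the following results.

1. A policy can be replayed under a different timing with a loss that does not depend on the horizon.
2. For all duration laws with finite means, an MDP with $Nk^c$ states yields a $(1+\varepsilon)$-optimal policy, where $k$ does not depend on the time scales of the actions. For fixed concurrency and explicit laws, this takes time polynomial in $\ell$, $N$ and $1/\varepsilon$.
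3. Exact planning with binary durations is EXPTIME-hard with two concurrent actions and a small world. Under ETH, the exponent of the scheme is optimal up to a constant factor.
4. With outcome-independent durations and monotonic continuation, planning with means and replaying loses a factor $\Theta(\sqrt c\log c)$ in the worst case.
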